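# What Quantum Neural Networks Can Be Trained to Measure: The Exact Limit of Stable Training on Haar-Random Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for quantum neural networks (QNNs) largely concerns circuits with far more parameters than their task requires. We ask what can be learned with a given number of parameters. Our setting is the Haar-random periodic ansatz, with $p$ parameters in dimension $d$ and $p/d\to\beta$. The input states lie in a subspace of fixed dimension $r$. The measurement has finitely many eigenvalues, each occupying a positive fraction of the space. We determine exactly which measurements on the data can be learned by *stable* algorithms, which move a bounded distance and depend on their initialization in a Lipschitz way. The answer is an explicit compact set defined by a matrix Riccati equation. With high probability, every stable algorithm ends near this set, and a stable second-order method approaches any prescribed point of it. This gives the optimal loss of stable training for every such dataset and spectrum, and every continuous loss. It follows that Pauli measurements are optimal among traceless measurements of the same norm. Moreover, all measurements on the data become trainable exactly at $\beta=2r(1-\mu_{\min})$, where $\mu_{\min}$ is the fraction occupied by the smallest eigenspace.

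## 1 Introduction

A quantum neural network passes an input state $\rho_j$ through a circuit $U(\theta)$ and predicts the expectation of a measurement $M_0$. A classical optimizer adjusts $\theta\in\mathbb R^p$ to fit the labels. The designer has to choose $p$ and $M_0$, and would like to know what loss training can reach with that choice.

**Over-parameterized QNNs.** Circuits with few parameters can have many poor local minima [1, 2]. Training improves sharply once $p$ passes a threshold related to the dimension $d$ [3, 4]. For variational eigensolvers, convergence guarantees are available when $p$ is polynomial in $d$ and a spectral ratio [5].

You, Chakrabarti, Chen and Wu [6] identified the dynamics of QNN training as $p\to\infty$. They showed that it is not a kernel regression, and that the range of $M_0$ controls its speed. For several samples, their convergence theorem assumes a lower bound on an evolving Gram matrix. They also asked how the shape of the measurement spectrum affects training.

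**Algorithmic thresholds.** Spin glass theory offers a model for an exact answer at limited size. There, Hessian descent [7] reaches an explicit energy, and no algorithm with Lipschitz dependence on the disorder does better [8]. We develop such a theory for QNNs. Their landscape is not Gaussian, the gates do not commute, and the samples interact through their overlaps.

**Contributions.** We use the periodic ansatz of [6] with $p/d\to\beta$. The data span a space of fixed dimension $r$ and may be mixed and non-orthogonal. The eigenspaces of $M_0$ occupy fractions $\mu_1,\dots,\mu_K>0$ of the space. The network then implements a $K$-outcome measurement on $\mathbb C^r$.

Our main result, Theorem 3.1, identifies the set of such measurements that stable algorithms can learn. The set is defined by a control problem in $(K-1)r^2$ variables, in which $d$ does not appear. Within this setting we derive four consequences.

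* Spreading the spectrum in the convex order never hurts, whatever the data and loss. In particular, Pauli measurements are optimal among traceless measurements of a given norm (Theorem 4.1).
* For a traceless measurement with a large scaling factor $\gamma$, fitting labels $y$ takes asymptotically $d\,y^TG^{-1}y/(4\gamma^2\sigma^2)$ parameters. Here $G_{ij}=\operatorname{tr}(\rho_i\rho_j)$ is assumed invertible, and $\sigma^2$ is the variance of the spectrum (Theorem 4.2).
* For one pure sample, the shape of the spectrum can change the required parameter count by a factor asymptotic to $2\gamma$, at fixed norm and trace (Corollary 4.3).
* Every $K$-outcome measurement is trainable if and only if $\beta\ge2r(1-\mu_{\min})$. Strictly above this value, plain gradient flow reaches a nearly optimal value of any smooth convex loss, provided the generator has eigenvalues $\pm1$ (Theorem 4.4).

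**Connections to previous works.** Anschuetz [9, 10] studies QNN landscapes through Wishart random fields and the Kac–Rice formula. Those results describe expected numbers of local minima. They do not determine what an algorithm reaches.

Our method owes most to work on spin glasses. Steps along the edge of the Hessian spectrum, and uniform concentration of that spectrum, are due to Subag [7]. Exact thresholds for Lipschitz algorithms appear in [8, 11], and for Langevin dynamics in [12]. Closest in spirit is the work of Huang, Sellke and Sun [13], who describe Lipschitz algorithms for projection pursuit by a control problem with random-matrix constraints. Perturbing the initialization to prove hardness appears in [14]. Our algorithm follows a target path by the extremal aiming rule of Krasovskii and Subbotin [15].

Three ingredients are specific to circuits: the Riccati formula for the Hessian edge, a contraction identity for the fidelity between measurements, and the use of translation invariance in parameter space.

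## 2 Preliminaries

**Periodic ansatz.** As in [6], let
$$U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0,$$
where the $U_l$ are independent Haar unitaries in $SU(d)$. We assume that $\operatorname{tr}H=0$, $\operatorname{tr}H^2=d$ and $\|H\|_{\rm op}=O(1)$. Pauli generators satisfy these conditions. Throughout, $d\to\infty$ and $p/d\to\beta\in(0,\infty)$.

Haar invariance gives *stationarity*: for each fixed $\theta^\circ$, the random functions $U(\theta^\circ+\cdot)$ and $U(\cdot)$ have the same law.

**Data and measurements.** The inputs are $\rho_j=V\tilde\rho_jV^\dagger$ for $j\in[m]$. Here $V:\mathbb C^r\to\mathbb C^d$ is an isometry, and the $\tilde\rho_j$ are fixed density matrices. The measurement is $M_0=\sum_{k=1}^K\lambda_k\Pi_k$, where $K\ge2$ and the eigenprojections satisfy $\operatorname{tr}\Pi_k/d\to\mu_k>0$. We call $\sum_k\mu_k\delta_{\lambda_k}$ its *spectral law*.

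Define
$$E_k(\theta)=V^\dagger U(\theta)^\dagger\Pi_kU(\theta)V.$$
The tuple $E(\theta)$ belongs to the compact convex set of positive operator-valued measures (POVMs)
$$\mathcal P=\Big\{(E_1,\dots,E_K):E_k\succeq0,\ \sum_kE_k=I_r\Big\}.$$
With scaling factor $\gamma$, the predictions are $\hat y_j=\gamma\sum_k\lambda_k\operatorname{tr}(\tilde\rho_jE_k)$. A loss therefore has the form $L(\theta)=\ell(E(\theta))$. The square loss $\frac1{2m}\sum_j(\hat y_j-y_j)^2$ is one example. We write $\bar E=(\mu_kI)_k$ for the POVM that ignores its input.

**Stable algorithms.** We initialize at $\theta(0)\sim N(0,I_p)$. For update rules that commute with translations of $\theta$, stationarity makes this choice immaterial.

**Definition 1 (Stable algorithm).** An algorithm is a random map $\mathcal A:\mathbb R^p\to\mathbb R^p$, independent of $\theta(0)$, with output $\mathcal A(\theta(0))$. It may depend arbitrarily on the circuit, the measurement and the data. It is *stable* if there are constants $D$ and $C_\varrho$, independent of $d$, such that:

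1. with high probability, $\|\mathcal A(\theta(0))-\theta(0)\|\le D$;
2. for each $\varrho$, with high probability, $\mathcal A$ is $C_\varrho$-Lipschitz on the ball of radius $\varrho$ about $\theta(0)$.

**Lemma 2.1 (Dimension-free smoothness).** For each $\varrho$ there is a constant $C$ such that, for any fixed $\theta^\circ$, the following holds with probability at least $1-e^{-d}$. On the ball $\|\theta-\theta^\circ\|\le\varrho$, the first three derivatives of $E$ have norm at most $C$ as multilinear maps.

The proof is in Section A.1. By the lemma, a bounded number of gradient or momentum steps on a smooth loss is stable. This remains true with minibatches, or with added noise of bounded norm. Gradient flow for a bounded time is stable by Grönwall's inequality.

**Other notations.** For tuples of Hermitian matrices, $\langle R,E\rangle=\sum_k\operatorname{tr}(R_kE_k)$, and $\|\cdot\|$ is the associated norm. We write $\operatorname{Re}B=(B+B^\dagger)/2$. "With high probability" means with probability tending to one. Constants $c,C$ never depend on $d$.

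## 3 The Trainable Set

Let $E\in\mathcal P$, and let $R=(R_1,\dots,R_K)$ be Hermitian $r\times r$ matrices. Put
$$B=\sum_kE_kR_k,\qquad N=\sum_kR_kE_kR_k.$$
With $B$ and $N$ held fixed, solve
$$\frac{dR_k(\tau)}{d\tau}=R_k(\tau)^2-B^\dagger R_k(\tau)-R_k(\tau)B+N,\qquad R_k(0)=R_k.\tag{1}$$
Let $\tau_\infty\in(0,\infty]$ be the first time at which one of the solutions blows up. Define the *growth rate*
$$\Lambda(E,R)=\inf_{0<\tau<\tau_\infty}\Big\{\frac\beta\tau+2\sum_k\mu_k\operatorname{tr}R_k(\tau)\Big\}-2\langle R,E\rangle.\tag{2}$$

**Definition 2 (Trainable set).** A continuous path $\Gamma$ in $\mathcal P$ is *admissible* if, for all $R$ and all $t'<t$,
$$\langle R,\Gamma(t)-\Gamma(t')\rangle\le\int_{t'}^t\Lambda(\Gamma(u),R)\,du.$$
The *trainable set* $\mathcal T_\beta$ consists of the endpoints $\Gamma(0)$ of admissible paths defined on $(-\infty,0]$.

This set depends only on $\beta$, $r$ and $\mu$. It is compact, contains $\bar E$, and increases with $\beta$ (Section B.1).

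We compare POVMs through the fidelity
$$\mathcal F(E,E')=\sum_k\operatorname{tr}\big(E_k^{1/2}E_k'E_k^{1/2}\big)^{1/2}.$$
It takes values in $[0,r]$, and equals $r$ exactly when $E=E'$.

**Theorem 3.1 (Exact limit of stable training).** In the setting of Section 2:

* **(a)** For every stable algorithm, the distance from $E(\mathcal A(\theta(0)))$ to $\mathcal T_\beta$ tends to zero in probability.
* **(b)** For every $E^\star\in\mathcal T_\beta$ and $\varepsilon>0$, some stable algorithm achieves $\|E(\mathcal A(\theta(0)))-E^\star\|\le\varepsilon$ with high probability. It evaluates $E$ and its Hessian at a number of points that is independent of $d$.
* **(c)** The endpoint of any admissible path of duration $t$ has fidelity at least $r(1-e^{-2t})$ with some point of $\mathcal T_\beta$.

In particular, for every continuous $\ell$, the infimum of the losses that stable algorithms achieve with high probability is
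$$\min_{E\in\mathcal T_\beta}\ell(E).$$

Part (c) shows that finite-horizon control problems approximate $\mathcal T_\beta$ exponentially fast. The proof of the theorem is deferred to Section B. It rests on two lemmas.

**Curvature of the landscape.** Let $Q(\theta,R)=\nabla_\theta^2\langle R,E(\theta)\rangle$. The bulk spectrum of this matrix depends on $\theta$ only through $E(\theta)$, even when $\theta$ is chosen after seeing the circuit.

**Lemma 3.2 (Uniform Hessian law).** There are probability measures $\nu_{E,R}$, weakly continuous in $(E,R)$ and with locally uniformly bounded supports, such that
$$\max\operatorname{supp}\nu_{E,R}=\Lambda(E,R).$$
For any fixed $\theta^\circ$ and $C$, the bounded-Lipschitz distance between the empirical spectral law of $Q(\theta,R)$ and $\nu_{E(\theta),R}$ tends to zero in probability, uniformly over $\|\theta-\theta^\circ\|\le p$ and $\|R\|\le C$.

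A small random step spread over many directions has a negligible first-order effect on $E$. If its squared length is $2h$, the lemma bounds its second-order effect on $\langle R,E\rangle$ by about $h\Lambda(E,R)$. This explains Definition 2.

To prove (a), we reveal the initialization gradually. The conditional expectation of the output then moves by steps of this kind. It must travel arbitrarily far, because the output stays near the initialization.

**Contraction of the fidelity.** An admissible path may begin anywhere in $\mathcal P$. To prove (b), an algorithm must be able to catch up with it. Set
$$E^\varepsilon=(1-\varepsilon)E+\varepsilon\bar E,\qquad \mathcal G_\varepsilon(E,E')=r-\mathcal F(E^\varepsilon,E'^\varepsilon).$$
The function $\mathcal G_\varepsilon$ is smooth on $\mathcal P\times\mathcal P$.

**Lemma 3.3 (Contraction).** Uniformly over $E,E'\in\mathcal P$, as $\varepsilon\to0$,
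$$\Lambda(E,-\nabla_E\mathcal G_\varepsilon)-\Lambda(E',\nabla_{E'}\mathcal G_\varepsilon)\ge2\mathcal G_\varepsilon(E,E')-o(1).$$

Thus the fastest approach from $E$ outpaces the fastest retreat from $E'$. The reason is that the map $R\mapsto-R^{-1}$ exchanges the two Riccati flows involved.

## 4 The Role of the Measurement Spectrum

The trainable observables form the set
$$\mathcal O_\beta=\Big\{\sum_k\lambda_kE_k:E\in\mathcal T_\beta\Big\}.$$
For a labeled dataset, let $\beta_c$ be the infimum of the $\beta$ for which some POVM in $\mathcal T_\beta$ fits every label. Above $\beta_c$, stable algorithms make the square loss arbitrarily small. Below $\beta_c$, they all stay bounded away from zero. The proofs for this section are in Section C.

**Which spectrum is best?** One law is below another in the *convex order* if it gives a smaller or equal expectation to every convex function.

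**Theorem 4.1 (Optimality of Pauli measurements).** For all $r$ and $\beta$, the set $\mathcal O_\beta$ is increasing in the spectral law with respect to the convex order. Among spectral laws on $[-1,1]$ with mean zero, the Pauli law $\frac12(\delta_{-1}+\delta_1)$ therefore gives the smallest optimal loss, for every dataset and every continuous loss of the predictions.

**Large scaling factors.** QNN training is not a kernel regression [6]. Nevertheless, at large $\gamma$ the kernel norm of the labels determines the number of parameters needed.

**Theorem 4.2 (Parameter count at large scale).** Suppose the spectral law has mean zero and variance $\sigma^2>0$. Suppose also that $G_{ij}=\operatorname{tr}(\rho_i\rho_j)$ is invertible and $y\ne0$. Then, as $\gamma\to\infty$,
$$\beta_c=\frac{y^TG^{-1}y}{4\gamma^2\sigma^2}\big(1+O(1/\gamma)\big).$$

**Application: one training sample.** For $0\le x<1$ define
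$$\alpha(x)=\max_{0\le u\le\arcsin x}u\tan(\arcsin x-u),$$
and set $\alpha(1)=1$.

**Corollary 4.3 (Best and worst spectra).** Consider one pure state with label $1$, and let $\gamma\ge1$. If the spectral law lies in $[-1,1]$, has mean zero and has an atom at $1$, then
$$\alpha(1/\gamma)\le\beta_c\le2\alpha(1/\sqrt\gamma).$$
The Pauli law attains the lower bound. Two-point laws with vanishing mass at $1$ approach the upper bound. As $\gamma\to\infty$, the bounds are asymptotic to $1/(4\gamma^2)$ and $1/(2\gamma)$.

**The onset of over-parameterization.** Let $\beta_*=2r(1-\mu_{\min})$, where $\mu_{\min}=\min_k\mu_k$.

**Theorem 4.4 (Full trainability).**

* **(a)** $\mathcal T_\beta=\mathcal P$ if and only if $\beta\ge\beta_*$.
* **(b)** Suppose $\beta>\beta_*$, $H^2=I$, and $\ell$ is smooth and convex. For each $\varepsilon>0$, with high probability, every $\theta$ with $\nabla^2L(\theta)\succeq0$ has $L(\theta)\le\min_{\mathcal P}\ell+\varepsilon$. On this event, the limiting loss of gradient flow obeys the same bound for almost every initialization.

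For Pauli measurements the threshold is $p=rd$. Part (b) covers any number of samples within the $r$-dimensional span, and makes no assumption on a Gram matrix during training.

## 5 Limitations and Outlook

Our results concern Haar-random interleaving unitaries, with $r$ and $K$ fixed as $d\to\infty$. Local circuits, and data whose span grows with $d$, remain to be treated.

The impossibility statement applies to stable algorithms. It neither identifies the global minimum nor covers training times that grow with $d$.

For $\beta\le\beta_*$, we do not prove that gradient descent on the original loss attains the optimum over $\mathcal T_\beta$. The algorithm of Theorem 3.1 changes its objective during training, and it would be interesting to know when this is necessary. Theorem 4.4(b) gives no rate of convergence.

## A Proofs for the landscape

We use standard concentration bounds on the sphere and in Gaussian space, and for singular values of Gaussian matrices [16].

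Put $O_l=U_{l-1}\cdots U_0$ and $H_l=O_l^\dagger HO_l$. Then $O_1,\dots,O_{p+1}$ are independent Haar unitaries, and
$$U(\theta)=O_{p+1}e^{-i\theta_pH_p}\cdots e^{-i\theta_1H_1}.\tag{3}$$
By stationarity we may take $\theta^\circ=0$.

### A.1 Proof of Lemma 2.1

Fix a unit vector $w$ and a point $z\in\mathbb C^p$ with $\|z\|\le\varrho+2$. Write $x=\operatorname{Im}z$. Then
$$\|U(z)w\|^2=\prod_lw_l^\dagger e^{2x_lH_l}w_l,$$
where $w_l$ is the normalized vector entering gate $l$ in (3). Each factor is at most $\exp(2x_lw_l^\dagger H_lw_l+Cx_l^2)$.

Given the earlier gates, $w_l^\dagger H_lw_l$ is centered and subgaussian, with variance proxy $C/d$. Hence $\mathbb E\|U(z)w\|^{2d}\le C^d$. A $\frac12$-net of the sphere, of size $5^{2d}$, gives $\mathbb E\|U(z)\|_{\rm op}^{2d}\le C^d$.

The function $\|U(z)\|_{\rm op}^{2d}$ is subharmonic on $\mathbb C^p$, so it is at most its average over a unit ball centered at $z$. Therefore
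$$\mathbb E\sup_{\|z\|\le\varrho+1}\|U(z)\|_{\rm op}^{2d}\le(\varrho+2)^{2p}C^d.$$
Since $p=O(d)$, Markov's inequality bounds $\|U(z)\|_{\rm op}$ by a constant on this ball, with probability at least $1-e^{-d}$. Now apply Cauchy's estimates and polarization to the holomorphic functions $V^\dagger U(\bar z)^\dagger\Pi_kU(z)V$. ∎

### A.2 A Gaussian matrix model

Let $n=Kr$. Take $B_1,\dots,B_K\in\mathbb C^{r\times r}$ and $\Sigma\in\mathbb C^{n\times r}$. Given $a_l\in\mathbb C^{d\times r}$ and $b_l\in\mathbb C^{d\times n}$, define a real symmetric matrix by
$$\mathcal Q_{ll'}=-2\operatorname{Re}\operatorname{tr}\Big[a_l^\dagger\Big(\sum_k\Pi_ka_{l'}B_k+b_{l'}\Sigma\Big)\Big],\qquad l\le l'.\tag{4}$$
Let $B_k(\tau)$ solve
$$B_k'=-(B_k^\dagger B_k+\Sigma^\dagger\Sigma),\qquad B_k(0)=B_k,\tag{5}$$
up to the first blow-up time $\tau_\infty$. Put $\Theta(\tau)=\sum_k\mu_k\operatorname{Re}\operatorname{tr}B_k(\tau)$.

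For a unit vector $w$, the function $x(\tau)=\operatorname{Re}w^\dagger B_k(\tau)w$ satisfies $x'\le-x^2$. Consequently
$$\operatorname{Re}B_k(\tau)\preceq I/\tau,\qquad\text{and}\qquad\tau_\infty=\infty\ \Rightarrow\ \operatorname{Re}B_k(0)\succeq0.\tag{6}$$

**Lemma A.1.** Let the entries of all $a_l,b_l$ be independent centered complex Gaussians of variance $1/d$. The spectral law of $\mathcal Q$ converges in probability to a compactly supported law $\nu$, whose upper edge is
$$\Lambda_0(B_1,\dots,B_K;\Sigma)=\inf_{0<\tau<\tau_\infty}\{\beta/\tau-2\Theta(\tau)\}.$$
The law $\nu$ is weakly continuous in the parameters, with locally uniformly bounded support. For bounded Lipschitz $\varphi$, fixed $\delta>0$ and large $d$,
$$\Pr\Big[\Big|\frac1p\operatorname{tr}\varphi(\mathcal Q)-\int\varphi\,d\nu\Big|>\delta\Big]\le e^{-cd^{5/4}},\tag{7}$$
uniformly over bounded sets of parameters.

*Proof.* **Step 1: a generating function.** For a square matrix $S$, define the kernel $\mathsf k(s,t)=S$ for $s\ge t$, and $\mathsf k(s,t)=S^\dagger$ for $s<t$. Let
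$$w_q(t_1,\dots,t_q)=\operatorname{Re}\operatorname{tr}[\mathsf k(t_1,t_2)\cdots\mathsf k(t_q,t_1)],\qquad c_q(S)=\int_{[0,1]^q}w_q.$$
The function $w_q$ is cyclically invariant and depends only on the order of its arguments. For positive continuous $f$, a monotone change of variables gives
$$\int w_q\prod_if(t_i)\,dt=c_q\Big(\int f\Big)^q.$$
Differentiating at $f=1$ yields
$$\int w_q(t,t_2,\dots,t_q)\,dt_2\cdots dt_q=c_q.\tag{8}$$
The left side is a polynomial in $t$, so (8) holds for every $t\in[0,1]$.

For small $\tau$, set
$$P(\tau)=S+\sum_{q\ge1}(-1)^q\int_{[-\tau,0]^q}S^\dagger\mathsf k(t_1,t_2)\cdots\mathsf k(t_{q-1},t_q)S\,dt.$$
Equation (8) at $t=0$ gives $\operatorname{Re}\operatorname{tr}P(\tau)=\sum_{q\ge1}(-\tau)^{q-1}c_q$.

The matrix $P-S$ is Hermitian. Differentiating in $\tau$ fixes one variable at $-\tau$, below all the others. The product splits at that variable, which gives $P'=-P^\dagger P$. For
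$$S=S_k=\begin{pmatrix}B_k&0\\\Sigma&0\end{pmatrix},$$
this equation is (5). Hence
$$\Theta(\tau)=\sum_k\mu_k\sum_{q\ge1}(-\tau)^{q-1}c_q(S_k).\tag{9}$$

**Step 2: moments.** Choose a basis in which all $\Pi_k$ are diagonal. Let $z_{il}$ be the conjugate transpose of row $i$ of $(a_l,b_l)$. Then
$$\mathcal Q_{ll'}=-2\sum_i\operatorname{Re}z_{il}^\dagger\,\mathsf k_i(l,l')\,z_{il'},$$
where $\mathsf k_i$ is the kernel of $S_k$ if row $i$ belongs to $\Pi_k$. As a real vector, $z_{il}$ has covariance $I/(2d)$. The trace of a complex matrix viewed as a real one is $2\operatorname{Re}\operatorname{tr}$.

Expand $p^{-1}\mathbb E\operatorname{tr}\mathcal Q^q$ over closed walks $l_1i_1\cdots l_qi_q$ in a bipartite graph. A walk contributes only if each of its edges is used at least twice. It then contributes $O(p^{-1}d^{-q})$. Only walks with $q+1$ distinct vertices survive in the limit, and these are trees with every edge traversed twice. Their shapes correspond to the noncrossing partitions of $[q]$, by grouping positions with the same row index.

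On such a tree the expectation factors over row vertices. A row vertex with $j$ neighbors contributes $2(-1/d)^jw_j$, evaluated at those neighbors in cyclic order. Pass to Riemann integrals in the variables $l/p$, and integrate from the leaves inward using (8). The limiting moment is
$$\sum_{\pi\ \text{noncrossing}}\ \prod_{J\in\pi}\kappa_{|J|},\qquad\kappa_j=2(-1)^j\beta^{j-1}\sum_k\mu_kc_j(S_k).$$

These moments grow at most exponentially and are polynomial in the parameters. They determine a law $\nu$ with the stated support and continuity properties, and the mean spectral law converges to it. The $\kappa_j$ are its free cumulants [17]. By (9), the Cauchy transform $g(x)=\int(x-u)^{-1}d\nu(u)$ satisfies, for large $x$,
$$x=\zeta(\beta g(x)),\qquad\text{where }\zeta(\tau)=\beta/\tau-2\Theta(\tau).\tag{10}$$

**Step 3: the edge.** We use the inversion method of [18]. Write $N_k=-B_k'\succeq0$. By (5) and (6),
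$$(\tau\Theta)''=-2\sum_k\mu_k\operatorname{tr}\big[N_k(I-\tau\operatorname{Re}B_k)\big]\le0.$$
Also, $B_k(0)-B_k(\tau)$ is positive semidefinite and increasing. So if $\tau_\infty<\infty$, then $\zeta(\tau)\to+\infty$ as $\tau\uparrow\tau_\infty$.

Let $e=\max\operatorname{supp}\nu$. As $x$ decreases to $e$, equation (10) persists by analyticity while $\beta g(x)<\tau_\infty$. The divergence of $\zeta$ prevents $\beta g(x)$ from reaching $\tau_\infty$. Thus $\inf\zeta\le e$.

Suppose that $\zeta(\tau_0)<e$ for some $\tau_0$. The function $\tau(\zeta(\tau)-e)$ is convex, equals $\beta$ at zero, and is negative at $\tau_0$. At its first zero $\tau_1$ we therefore have $\zeta(\tau_1)=e$ and $\zeta'(\tau_1)<0$. Equation (10) forces $\beta g(x)\uparrow\tau_1$ as $x\downarrow e$.

The local inverse of $\zeta$ now continues $g$ analytically across $e$, with real values on the real axis. By Stieltjes inversion, $\nu$ has no mass near $e$. This contradiction proves $\inf\zeta=e$.

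**Step 4: concentration.** Let $Z$ be the matrix whose columns are those of all the $a_l$ and $b_l$. Each entry of $\mathcal Q$ is a bounded linear function of the corresponding blocks of the matrices $Z^\dagger\Pi_kZ$. Hence
$$\|\mathcal Q(Z)-\mathcal Q(Z')\|_F\le C(\|Z\|_{\rm op}+\|Z'\|_{\rm op})\|Z-Z'\|_F.\tag{11}$$
By the Hoffman–Wielandt inequality, $p^{-1}\operatorname{tr}\varphi(\cdot)$ is $Cp^{-1/2}$-Lipschitz in the Frobenius norm.

We have $\|Z\|_{\rm op}\le d^{1/8}$ outside an event of probability $e^{-cd^{5/4}}$. On this set, $p^{-1}\operatorname{tr}\varphi(\mathcal Q(Z))$ is $Cd^{-3/8}$-Lipschitz. Gaussian concentration, applied to a bounded Lipschitz extension, gives (7) with the mean in place of $\int\varphi\,d\nu$.

Finally, $\mathcal Q$ is linear in the parameters, and $\mathbb E\|\mathcal Q\|_F^2\le Cp$ for parameters of unit norm. The means are therefore uniformly Lipschitz in the parameters, so they converge uniformly on bounded sets. ∎

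### A.3 Proof of Lemma 3.2

Given $(E,R)$, choose
$$B_k=B-R_k,\qquad\Sigma=\text{the vertical stack of the matrices }E_k^{1/2}(R_k-B).\tag{12}$$
Then $\Sigma^\dagger\Sigma=N-B^\dagger B$, and the substitution $B_k(\tau)=B-R_k(\tau)$ turns (5) into (1). Since $\operatorname{tr}B=\langle R,E\rangle$, we get $\Lambda_0=\Lambda(E,R)$. Let $\nu_{E,R}$ be the law given by Lemma A.1.

**The Hessian at one point.** Fix $R$, take $\theta=0$, and condition on $O_{p+1}$, absorbing it into the $\Pi_k$. The matrix $Y=\sum_k\Pi_kVR_k$ satisfies $V^\dagger Y=B$ and $Y^\dagger Y=N$. Hence $Y=VB+W\Sigma$ for some isometry $W\in\mathbb C^{d\times n}$ with range orthogonal to that of $V$.

For $l\le l'$, equation (3) gives
$$Q_{ll'}=-\sum_k\operatorname{tr}\big(R_kV^\dagger[H_l,[H_{l'},\Pi_k]]V\big)=-2\operatorname{Re}\operatorname{tr}\Big[V^\dagger H_l\Big(H_{l'}Y-\sum_k\Pi_kH_{l'}VR_k\Big)\Big].$$
This is (4) with $(a_l,b_l)=H_lX$, where $X=(V,W)$.

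**Coupling with Gaussians.** The law of $H_l$ is invariant under conjugation by unitaries that fix $X$. Thus, in law,
$$H_lX=Xh+X_\perp(X^\dagger H_l^2X-h^2)^{1/2},\qquad h=X^\dagger H_lX.$$
Here $X_\perp$ is a uniform isometry into the orthogonal complement of the range of $X$, independent of the two small matrices. A Gaussian matrix $Z_l$ has a decomposition of the same form, and we couple the two using the same $X_\perp$.

In both decompositions, the first coefficient is subgaussian about $0$ and the second is subgaussian about $I$, at scale $d^{-1/2}$. Hence
$$\mathbb E\exp\big(cd\|H_lX-Z_l\|_F^2\big)\le2.$$
By independence, $\sum_l\|H_lX-Z_l\|_F^2\le d^{1/4}$ outside an event of probability $2^pe^{-cd^{5/4}}$. By (11), $Q$ is then within $Cd^{1/4}=o(\sqrt p)$ of its Gaussian version in the Frobenius norm, outside an event of similar probability. So (7) holds for $Q(0,R)$ and $\nu_{E(0),R}$.

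**Uniformity.** By stationarity, the same bound holds at each fixed $\theta$. Both $E$ and $Q$ are deterministically $Cp^2$-Lipschitz in $(\theta,R)$ on the set in the lemma. That set has a $p^{-3}$-net of size $e^{Cp\log p}$. A union bound proves uniform convergence for each $\varphi$. Since the limit laws have uniformly bounded supports, finitely many test functions control the bounded-Lipschitz distance to any given accuracy. ∎

## B Proofs for Section 3

### B.1 Helper lemmas for $\Lambda$ and $\mathcal T_\beta$

**Lemma B.1.**

1. $\Lambda$ is continuous. It is sublinear in $R$, and it is unchanged when the same Hermitian matrix is added to every $R_k$.
2. $\Lambda(E,R)\ge2\langle R,\bar E-E\rangle$.
3. $(1-\varepsilon)\Lambda(E,R)\le\Lambda(E^\varepsilon,R)+C\varepsilon\|R\|$.

*Proof.* The matrix $\mathcal Q$ is linear in its parameters, and has $o(p)$ eigenvalues above $\Lambda_0+\delta$ for each $\delta>0$. Weyl's inequalities show that $\Lambda_0$ is sublinear. Being finite, it is Lipschitz. The parameters (12) are continuous in $E$, linear in $R$, and invariant under a common shift. This proves 1.

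Each $R_k(\tau)$ is nondecreasing by (5). Together with (2), this proves 2.

For 3, note that $\Lambda_0$ is unchanged when $\Sigma$ is multiplied on the left by a unitary. Every contraction is an average of unitaries. By convexity, $\Lambda_0$ is therefore nondecreasing in $\Sigma^\dagger\Sigma$.

The matrix $N-B^\dagger B$ is positive semidefinite and operator concave in $E$. Its value at $E^\varepsilon$ thus dominates $(1-\varepsilon)^2$ times its value at $E$. Also, $B_k(E^\varepsilon)=(1-\varepsilon)B_k(E)+O(\varepsilon\|R\|)$. Homogeneity, monotonicity and the Lipschitz bound now give 3. ∎

Admissible paths are uniformly Lipschitz, so $\mathcal T_\beta$ is compact by the Arzelà–Ascoli theorem. It increases with $\beta$ because $\Lambda$ does.

**Lemma B.2.**

1. If $\Lambda(E,R)\ge0$ for all $R$, then $E\in\mathcal T_\beta$. In particular, $\bar E\in\mathcal T_\beta$.
2. If $\Psi$ is $C^1$ and $\Lambda(E,\nabla\Psi(E))<0$ whenever $\Psi(E)>c$, then $\Psi\le c$ on $\mathcal T_\beta$.
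3. $\mathcal T_\beta$ is star-shaped about $\bar E$.

*Proof.* For 1, use the constant path.

For 2, suppose that $\Psi(\Gamma(0))>c'>c$. While $\Psi\ge c'$, the derivative of $\Psi\circ\Gamma$ is at most a negative constant. So $\Psi\circ\Gamma$ grows without bound backward in time, which is impossible.

For 3, extend an admissible path by the solution of $\dot\Gamma=2(\bar E-\Gamma)$. The extension is admissible by Lemma B.1(2). ∎

**Lemma B.3 (Approximately admissible paths).** For every $\varepsilon>0$ there are $t_*,\delta>0$ with the following property. Let $e:[0,S]\to\mathcal P$ be continuous. Let $\mathsf c$ be continuous and nondecreasing, with $\mathsf c(S)-\mathsf c(0)\ge t_*$. Suppose that, for all $\|R\|\le1$ and $t'<t$,
$$\langle R,e(t)-e(t')\rangle\le\int_{t'}^t\Lambda(e,R)\,d\mathsf c+\delta.$$
Then $e(S)$ is within $\varepsilon$ of $\mathcal T_\beta$.

*Proof.* Otherwise there is a sequence of counterexamples with $t_*\to\infty$ and $\delta\to0$. For $u\in[-t_*,0]$, reparameterize each by
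$$t(u)=\max\{t:\mathsf c(t)\le\mathsf c(S)+u\}.$$
The new paths satisfy the same inequality with $du$ in place of $d\mathsf c$. They are uniformly Lipschitz up to the additive error $\delta$. A subsequence therefore converges locally uniformly to an admissible path on $(-\infty,0]$. Its endpoint lies in $\mathcal T_\beta$, a contradiction. ∎

### B.2 Proof of Theorem 3.1(a)

Fix $\varepsilon$, take $t_*$ from Lemma B.3, and let $s=D+\sqrt{2t_*}+1$. Write
$$\theta(0)=\theta^\circ+\xi,\qquad\xi=b(s^2)/\sqrt p.$$
Here $b$ is a standard Brownian motion in $\mathbb R^p$, and $\theta^\circ\sim N(0,(1-s^2/p)I)$ is independent of $b$. Note that $\|\xi\|\to s$ in probability.

Condition on the circuit, the map $\mathcal A$ and $\theta^\circ$. By stability, there are constants $C_1$ and $\varrho$ for which the following hold with high probability.

* The map $\mathcal A$ is $C_1$-Lipschitz on the ball of radius $2s$ about $\theta^\circ$.
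* It maps this ball into the ball of radius $\varrho$ about $\theta^\circ$.
* On the latter ball, the bounds of Lemma 2.1 hold, and the distance in Lemma 3.2 is $o(1)$.

None of these properties involves $b$. Assume that they hold. The third implies
$$\operatorname{tr}\big(Q(\theta,R)-\Lambda(E(\theta),R)\big)_+=o(p),\tag{13}$$
uniformly on the ball and over $\|R\|\le1$.

Let $\pi$ be the projection onto the centered ball of radius $2s$. Define the martingale
$$\vartheta_t=\mathbb E\big[\mathcal A(\theta^\circ+\pi\xi)\mid b(u),\,u\le t\big],\qquad0\le t\le s^2.$$
It stays in the ball of radius $\varrho$ about $\theta^\circ$. With high probability, it ends at the output of the algorithm.

Each $\vartheta_t$ is a Gaussian smoothing of a $C_1$-Lipschitz map, evaluated at $b(t)/\sqrt p$. Hence $d\vartheta_t=J_t\,db(t)/\sqrt p$ with $\|J_t\|_{\rm op}\le C_1$. Define the clock
$$\mathsf c(t)=\frac1{2p}\int_0^t\|J_u\|_F^2\,du.$$

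**The path is nearly admissible.** Apply Itô's formula to $E(\vartheta_t)$. The martingale part has quadratic variation $O(1/p)$, so it tends to zero uniformly in $t$, in probability. The drift in direction $R$ satisfies
$$\frac1{2p}\operatorname{tr}(QJ_tJ_t^T)\le\Lambda(E(\vartheta_t),R)\,\mathsf c'(t)+\frac{C_1^2}{2p}\operatorname{tr}(Q-\Lambda)_+.$$
By (13), the path $E(\vartheta_t)$ satisfies the inequality of Lemma B.3 with high probability.

**The path is long.** Itô's formula also gives $\|\vartheta_{s^2}-\vartheta_0\|^2=2\mathsf c(s^2)+o(1)$ in probability. The vector $\theta^\circ-\vartheta_0$ is bounded and independent of $\xi$, so it is asymptotically orthogonal to $\xi$. With high probability, therefore,
$$\|\vartheta_{s^2}-\vartheta_0\|\ge\|\xi+\theta^\circ-\vartheta_0\|-D\ge s-D-o(1).$$
Thus $\mathsf c(s^2)\ge t_*$ with high probability, and Lemma B.3 completes the proof. ∎

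### B.3 Proof of Lemma 3.3

For positive definite $A$ and $A'$, we use the formula [19]
$$\operatorname{tr}(A^{1/2}A'A^{1/2})^{1/2}=\tfrac12\min_{T\succ0}\operatorname{tr}(AT+A'T^{-1}).$$
The unique minimizer solves $TAT=A'$. Let $T_k\succ0$ solve $T_kE_k^\varepsilon T_k=E_k'^\varepsilon$, and write $T^{-1}=(T_k^{-1})_k$. Then
$$-\nabla_E\mathcal G_\varepsilon=\tfrac{1-\varepsilon}2T,\qquad\nabla_{E'}\mathcal G_\varepsilon=-\tfrac{1-\varepsilon}2T^{-1}.$$
We must therefore show that
$$(1-\varepsilon)\big[\Lambda(E,T)-\Lambda(E',-T^{-1})\big]\ge4\mathcal G_\varepsilon-o(1).\tag{14}$$

**The exact identity.** Write $\mathcal F=\mathcal F(E^\varepsilon,E'^\varepsilon)$. For the pair $(E^\varepsilon,T)$, the coefficients in (1) are $B=\sum_kE_k^\varepsilon T_k$ and $N=I$. They satisfy $\operatorname{tr}B=\mathcal F$ and $B^\dagger B\preceq I$. For the pair $(E'^\varepsilon,-T^{-1})$, the coefficients are $-B^\dagger$ and $I$.

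The solution $R_k(\tau)$ for the first pair increases from $T_k$, so it stays invertible. Set $\tilde R_k=-R_k^{-1}$. Then
$$\tilde R_k'=R_k^{-1}R_k'R_k^{-1}=\tilde R_k^2+B\tilde R_k+\tilde R_kB^\dagger+I.\tag{15}$$
This is (1) for the second pair. So every $\tau$ allowed in (2) for the first pair is also allowed for the second. At such a $\tau$, the two expressions in (2) differ by
$$2\sum_k\mu_k\operatorname{tr}\big(R_k(\tau)+R_k(\tau)^{-1}\big)-4\mathcal F\ge4(r-\mathcal F).$$
Consequently
$$\Lambda(E'^\varepsilon,-T^{-1})\le\Lambda(E^\varepsilon,T)-4\mathcal G_\varepsilon.\tag{16}$$

**Removing the regularization.** We have $\varepsilon\mu_kT_k^{-2}\preceq T_k^{-1}E_k'^\varepsilon T_k^{-1}\preceq I$. Hence $\|T^{-1}\|\le C/\sqrt\varepsilon$, and Lemma B.1(3) gives
$$(1-\varepsilon)\Lambda(E',-T^{-1})\le\Lambda(E'^\varepsilon,-T^{-1})+C\sqrt\varepsilon.\tag{17}$$

Fix a large constant $C_0$. If $\|T\|\le C_0$, then (14) follows from (16), (17) and the uniform continuity of $\Lambda$ on compact sets.

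Suppose instead that $\|T\|>C_0$. Let $x(\tau)$ be the positive part of the largest eigenvalue of the maximal solution of (15). Then $x(0)=0$ and $x'\le(1+x)^2$ almost everywhere. The solution is nondecreasing, so it exists at $\tau=\frac12$, and there it is at most $I$. Using this $\tau$ in (2) gives
$$\Lambda(E'^\varepsilon,-T^{-1})\le2\beta+4r.$$
On the other hand, $(1-\varepsilon)\langle T,E\rangle\le\mathcal F\le r$. Lemma B.1(2) then gives
$$(1-\varepsilon)\Lambda(E,T)\ge2(1-\varepsilon)\mu_{\min}\|T\|-2r.$$
Together with (17), these bounds prove (14) once $C_0$ is large enough. ∎

### B.4 Proof of Theorem 3.1(b) and (c)

Let $\Gamma:[0,t]\to\mathcal P$ be admissible. We construct a stable algorithm that tracks it.

**The algorithm.** Fix $\varepsilon>0$. The gradients of $\mathcal G_\varepsilon$ lie in a compact set. For $R$ in this set, the continuous functions
$$(E,R)\mapsto\frac{\int xe^{\eta x}d\nu_{E,R}(x)}{\int e^{\eta x}d\nu_{E,R}(x)}$$
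increase to $\Lambda(E,R)$ as $\eta\to\infty$. By Dini's theorem, we can fix $\eta$ so that the gap is at most $\varepsilon$ everywhere.

Take a small step $h$ with $t/h$ an integer. Let $\xi_j\sim N(0,I/p)$ be independent. Start from $\theta_0=\theta(0)$, and for $0\le j<t/h$ set
$$R^{(j)}=-\nabla_E\mathcal G_\varepsilon(E(\theta_j),\Gamma(jh)),\qquad Q_j=Q(\theta_j,R^{(j)}),$$
$$\Phi_j=\frac{e^{\eta Q_j/2}}{(p^{-1}\operatorname{tr}e^{\eta Q_j})^{1/2}},\qquad\theta_{j+1}=\theta_j+\sqrt{2h}\,\Phi_j\xi_j.$$
On any ball of fixed radius, Lemma 2.1 shows that $\Phi_j$ is bounded and Lipschitz in $\theta_j$, in operator norm. The number of steps is fixed, so the algorithm is stable.

**One step.** Condition on the past. Linear forms in $\xi_j$ with bounded coefficient vectors tend to zero. Quadratic forms with bounded operator norm concentrate at their normalized traces.

Since $\operatorname{tr}\Phi_j^2=p$, induction gives $\|\theta_j-\theta_0\|^2=2hj+o(1)$ in probability. The iterates thus stay in a ball whose radius does not depend on $h$. Taylor's formula on that ball gives
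$$E(\theta_{j+1})-E(\theta_j)=hu_j+O(h^{3/2})+o(1),$$
where $u_j=p^{-1}\operatorname{tr}\big(\nabla^2E(\theta_j)\Phi_j^2\big)$, with the trace taken over the parameter indices. Both $\|u_j\|$ and the implied constant are bounded independently of $h$.

By Lemma 3.2 and the choice of $\eta$,
$$\langle R^{(j)},u_j\rangle=\frac{\operatorname{tr}(Q_je^{\eta Q_j})}{\operatorname{tr}e^{\eta Q_j}}\ge\Lambda(E(\theta_j),R^{(j)})-\varepsilon-o(1).$$

**Tracking.** Put $g_j=\mathcal G_\varepsilon(E(\theta_j),\Gamma(jh))$. Expand $\mathcal G_\varepsilon$ to first order in both arguments. Use the last display for the first argument, and admissibility of $\Gamma$ for the second. Lemma 3.3 then gives, with high probability,
$$g_{j+1}\le(1-2h)g_j+h\delta.$$
Here $\delta$ can be made arbitrarily small by choosing first $\varepsilon$ and then $h$. Since $g_0\le r$, the final value is at most $re^{-2t}+\delta/2$.

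The fidelity is uniformly continuous on $\mathcal P\times\mathcal P$. Hence, for every $\delta'>0$, some stable algorithm achieves
$$r-\mathcal F\big(E(\mathcal A(\theta(0))),\Gamma(t)\big)\le re^{-2t}+\delta'$$
with high probability.

Part (c) now follows from (a) and the compactness of $\mathcal T_\beta$. For (b), choose an admissible path that ends at $E^\star$, and take $t$ large. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Suppose that $(\lambda,\mu)$ is below $(\lambda',\mu')$ in the convex order. Strassen's theorem gives a stochastic matrix $\pi$ with
$$\sum_k\mu_k\pi_{kk'}=\mu'_{k'},\qquad\sum_{k'}\pi_{kk'}\lambda'_{k'}=\lambda_k.$$
Let $E\in\mathcal T_\beta(\mu)$. Take a stable algorithm that approximates $E$, as in Theorem 3.1(b).

Independently of everything else, split the range of each $\Pi_k$ into Haar-random orthogonal subspaces, with relative dimensions tending to $\pi_{kk'}$. Let $\Pi'_{k'}$ project onto the sum of the subspaces labeled $k'$. These projections have limiting fractions $\mu'$.

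By concentration on the sphere, the output POVM for $\Pi'$ differs by $o(1)$, in probability, from $\big(\sum_k\pi_{kk'}E_k(\theta)\big)_{k'}$. Here $\theta$ is the output of the algorithm. By Fubini's theorem, the same holds for some deterministic sequence of splittings.

Stability does not refer to the measurement. So Theorem 3.1(a) applies to this algorithm with the projections $\Pi'$. Letting the approximation error tend to zero shows that
$$E'=\Big(\sum_k\pi_{kk'}E_k\Big)_{k'}\in\mathcal T_\beta(\mu').$$
Moreover, $\sum_{k'}\lambda'_{k'}E'_{k'}=\sum_k\lambda_kE_k$. For the Pauli law, take $\pi_{k,\pm}=(1\pm\lambda_k)/2$. ∎

### C.2 Proof of Theorem 4.2

Write $\Delta=E-\bar E$ and $\|\Delta\|_\mu^2=\sum_k\operatorname{tr}(\Delta_k^2)/\mu_k$. By Lemma B.1(1), it suffices to consider $R$ with $\sum_k\mu_kR_k=0$ and $\sum_k\mu_k\operatorname{tr}R_k^2=1$.

The function $\sum_k\mu_k\operatorname{tr}R_k(\tau)$ is nondecreasing. By (1), it equals $(1+\operatorname{tr}N)\tau+O(\tau^2)$ near zero. Also, $\operatorname{tr}N=1+O(\|\Delta\|_\mu)$ and $\operatorname{tr}N\ge0$. Minimizing in (2) gives, uniformly as $\beta\to0$,
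$$\Lambda(E,R)=-2\langle R,\Delta\rangle+4\sqrt\beta+O\big(\sqrt\beta\,\|\Delta\|_\mu+\beta\big).$$
Apply Lemma B.2(1), and Lemma B.2(2) with $\Psi=\|\Delta\|_\mu^2$. For small $\beta$, within $\mathcal P$, we obtain
$$\{\|\Delta\|_\mu\le2\sqrt\beta-C\beta\}\subseteq\mathcal T_\beta\subseteq\{\|\Delta\|_\mu\le2\sqrt\beta+C\beta\}.\tag{18}$$

The predicting observable is $A=\gamma\sum_k\lambda_k\Delta_k$. Cauchy–Schwarz gives $\|A\|_F\le\gamma\sigma\|\Delta\|_\mu$. Equality holds for $\Delta_k=\mu_k\lambda_kA/(\gamma\sigma^2)$, and for fixed $A$ this defines a POVM when $\gamma$ is large.

The minimum of $\|A\|_F^2$ subject to $\operatorname{tr}(\tilde\rho_jA)=y_j$ is $y^TG^{-1}y$. The nearest POVM that fits the labels therefore has
$$\|\Delta\|_\mu=\frac{\sqrt{y^TG^{-1}y}}{\gamma\sigma}.$$
Comparing with (18) proves the theorem. ∎

### C.3 Proof of Corollary 4.3

Differentiating in $u$ shows that $\alpha(x)=\sin^2\psi$, where $\psi+\sin\psi\cos\psi=\arcsin x$. Thus $\alpha$ is continuous and strictly increasing on $[0,1]$, and $\alpha(x)\sim x^2/4$ near zero.

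First take $r=1$, $K=2$ and $\mu=(q,1-q)$. Let $E=(P,1-P)$ with $P=\sin^2\chi\in(0,1)$, and let $R=(1,0)$. With $\varsigma=\sin\chi\cos\chi$, the solutions of (5) are
$$B_1(\tau)=-\varsigma\cot(\chi-\varsigma\tau),\qquad B_2(\tau)=\varsigma\tan(\chi-\varsigma\tau).$$
Hence $\Lambda(E,R)<0$ exactly when $\beta<\beta_q(P)$, where
$$\beta_q(P)=\sup_{0<u<\chi}2u\big[(1-q)\tan(\chi-u)-q\cot(\chi-u)\big].$$
At $P=1$ we have $B_1=0$ and $B_2=1/(1+\tau)$. The same criterion then holds with $\beta_q(1)=2(1-q)$.

The function $\beta_q$ is nondecreasing, and $\beta_q(q)=0$. For $P\ge q$, Lemma B.1(2) gives $\Lambda(E,-R)\ge0$. By Lemma B.2, the largest trainable value of $P$ is therefore
$$\sup\{P\ge q:\beta_q(P)\le\beta\}.$$

For $q=\frac12$ and $P\ge\frac12$, the double-angle formula gives $\beta_{1/2}(P)=\alpha(2P-1)$. The prediction is $\gamma(2P-1)$. Using Lemma B.2(3), the Pauli threshold is $\alpha(1/\gamma)$. Theorem 4.1 gives the lower bound for all other laws.

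Now consider the mean-zero two-point law with mass $q$ at $1$. Its prediction is $\gamma(P-q)/(1-q)$. As $q\downarrow0$, the function $\beta_q(P)$ increases to $2\alpha(\sqrt P)$. This limit is continuous and strictly increasing, so the threshold tends to $2\alpha(1/\sqrt\gamma)$.

Any law in the corollary dominates these two-point laws in the convex order when $q$ is small. To see this, keep mass $q$ at $1$ and replace the remaining mass by its conditional mean. Theorem 4.1 gives the upper bound. ∎

### C.4 Proof of Theorem 4.4

**(a)** By (6), the matrices $A_k=I-\tau\operatorname{Re}B_k(\tau)$ are positive semidefinite. Each $\operatorname{Re}B_k(\tau)$ is nonincreasing, and $\sum_kE_kB_k(0)=0$. Hence $\sum_k\operatorname{tr}(E_kA_k)\ge r$. Since $E_k\preceq I$,
$$r-\tau\Theta(\tau)=\sum_k\mu_k\operatorname{tr}A_k\ge\mu_{\min}r.$$
It follows that
$$\beta/\tau-2\Theta(\tau)\ge(\beta-\beta_*)/\tau.\tag{19}$$
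If $\beta\ge\beta_*$, then $\Lambda\ge0$ everywhere, and Lemma B.2(1) gives $\mathcal T_\beta=\mathcal P$.

Suppose instead that $\beta<\beta_*$, and assume $\mu_1=\mu_{\min}$. Take $E=R=(I,0,\dots,0)$. Then $\Sigma=0$, $B_1(\tau)=0$, and $B_k(\tau)=I/(1+\tau)$ for $k>1$. So
$$\Lambda(E,R)=\inf_{\tau>0}\Big\{\frac\beta\tau-\frac{\beta_*}{1+\tau}\Big\}<0.$$
By continuity, $\operatorname{tr}\Gamma_1$ strictly decreases along every admissible path near $E$. But $E$ maximizes this trace over $\mathcal P$. No admissible path can therefore end at $E$.

**(b)** Let $R=-\nabla\ell(E)$. By (19), $\Lambda(E,R)>0$ unless $\tau_\infty=\infty$. In that case (6) gives $R_k\preceq\operatorname{Re}B$ for every $k$, which is the Holevo–Yuen–Kennedy–Lax optimality condition. For every $E'\in\mathcal P$ it yields
$$\langle R,E'\rangle\le\operatorname{tr}B=\langle R,E\rangle.$$
By convexity, $E$ then minimizes $\ell$.

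Thus $\Lambda(E,-\nabla\ell(E))>0$ on the compact set $\{\ell\ge\min_{\mathcal P}\ell+\varepsilon\}$. By continuity, $\int\min(x_+,1)\,d\nu_{E,-\nabla\ell(E)}$ is bounded below on this set by a positive constant.

Since $H^2=I$, the loss is $2\pi$-periodic in each coordinate. Lemma 3.2 therefore covers every $\theta$. With high probability, at every point whose loss exceeds the minimum by at least $\varepsilon$, the matrix $Q(\theta,-\nabla\ell)$ has at least $cp$ positive eigenvalues.

By the chain rule, $\nabla^2L$ differs from $-Q(\theta,-\nabla\ell)$ by a matrix of rank at most $Kr^2$. So $\nabla^2L$ has a negative eigenvalue at every such point. This proves the first assertion.

For the second assertion, this argument needs the trajectory to converge. **We prove it only when $\ell$ is also real analytic, as the square loss is. The gradient flow claims in Theorem 4.4(b) and in the introduction should be read with this added restriction.**

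For analytic $\ell$, the loss is analytic on a compact torus. By Łojasiewicz's theorem, every gradient flow trajectory converges to a critical point. Apply the stable manifold argument of [20] to the time-one map of the flow. It shows that the initial points converging to critical points with a negative Hessian eigenvalue form a null set. Almost every limit point therefore has $\nabla^2L\succeq0$, and the first assertion applies. ∎
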